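# Offline Logistic Regression Suffices for Saturation-Insensitive Dueling Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider contextual dueling bandits with Bradley–Terry–Luce (BTL) feedback, adversarial contexts, and a general class of rewards bounded by $B$. Zhang et al. (2026) removed the inverse curvature $e^{\Theta(B)}$ of the link from the leading regret term. However, their bound keeps it in an additive term, and their algorithm optimizes exactly over a likelihood confidence set. We give an algorithm, OE-CDB, that needs only approximate, unconstrained, offline logistic regression over the class. Up to logarithms, its regret bound is never worse than theirs, and its leading term is smaller by a factor $\sqrt B$. The same algorithm satisfies a second bound, polynomial in $B$ and in the ordinary eluder dimension, with no exponential term, even for nonconvex classes. For linear rewards it runs in polynomial time. Lower bounds show that, with a bounded number of actions, the extra $\sqrt T$ term we pay for saturation is tight up to logarithms for linear and for convex classes.

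## 1 Introduction

In a contextual dueling bandit (Yue et al., 2012; Saha, 2021), the learner sees a context, proposes two actions, and is told only which of them won. This is a basic model for online learning from human preferences. The outcome is usually assumed to follow the BTL model
$$\mathbb P(a\succ b\mid x)=\sigma\big(r^*(x,a)-r^*(x,b)\big),\qquad \sigma(v)=1/(1+e^{-v}),$$
for an unknown reward $r^*$ with values in $[-B,B]$.

When two rewards are far apart, a comparison reveals their order and almost nothing about their distance. Because of this *saturation*, regret bounds typically involve the inverse slope of $\sigma$, which can be of order $e^{2B}$. For general reward classes, the algorithm SI-CDB of Zhang et al. (2026) confines this factor to an additive term. For linear rewards in dimension $p$, its regret is $\tilde O(p\sqrt{BT}+p^2B^2e^{4B})$.

Two obstacles remain. First, SI-CDB solves a constrained problem over a confidence set exactly in every round, and its authors ask for a more efficient saturation-insensitive method. Second, its exponential term is real: it can have linear regret for $e^{B/2}$ rounds on a one-dimensional problem (Appendix G). Exponential weights can avoid such a term, but in general they cannot be simulated efficiently with an offline optimizer (Hazan and Koren, 2016). We therefore ask:

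> *Can a learner that only fits reward models offline achieve regret polynomial in the reward scale against adversarial contexts?*

We show that it can. Our contributions are the following.

1. **Algorithm.** With $K$ actions, OE-CDB makes $\tilde O(K+B^2)$ calls per round to an approximate logistic regression oracle. It needs neither a constrained solver nor an online regression oracle.

2. **Regret.** Let $d$ be the eluder dimension of the reward gaps, $N$ their covering number, $\kappa$ the inverse slope at the largest true gap, and $m=\min\{K,B\}$. The regret is
$$\tilde O\Big(\sqrt{dT\log N}+\min\big\{\kappa Bd\log N,\ \ Bd\log N+Bd\sqrt{mT}+B^3d^2\big\}\Big).$$
The same run also improves the main theorem of Zhang et al. (2026) in their own complexity measure.

3. **Tightness.** The term $Bd\sqrt{mT}$ improves to $B\sqrt{mdT}$ for convex classes and to $B\sqrt{mT}$ for linear classes. Both are unavoidable when $K$ is bounded.

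**Notations.** We write $[n]=\{1,\dots,n\}$ and $v_\pm=\max\{\pm v,0\}$. The letters $C,c$ denote positive universal constants that may change from line to line. The notation $\tilde O$ hides factors logarithmic in $B,K,T$ and $1/\delta$.

## 2 Related Work

**Dueling bandits and saturation.** Early bounds for linear dueling bandits multiply $\sqrt T$ by the inverse slope (Saha, 2021; Bengs et al., 2022; Li et al., 2024). Di et al. (2025) obtain the leading term $pB^{3/2}\sqrt T$ and keep the inverse slope in lower-order terms. The works closest to ours are Zhang et al. (2026) and Ben Yahmed et al. (2026). The latter treat general classes without contexts and obtain $\tilde O(p\sqrt T+\kappa p^3)$ in the linear case. Both optimize over confidence sets and both retain an exponential term. Chen et al. (2025) prove a sample complexity polynomial in $B$ for i.i.d. prompts, which does not cover adversarial contexts.

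**Regression oracles.** Saha and Krishnamurthy (2022) bound preference regret by $O(\sqrt{KT\,\mathrm{Reg}})$, where $\mathrm{Reg}$ is the regret of an *online* regression oracle. By concavity of $\sigma$ on $[0,\infty)$, this gives reward regret $O(B\sqrt{KT\,\mathrm{Reg}})$. Polynomial dependence on $B$ was thus available at the price of an online oracle and a factor $\sqrt K$. We need neither. Standard reductions to *offline* regression assume i.i.d. contexts (Simchi-Levi and Xu, 2022; Qin and Zhang, 2026). We borrow the computation of confidence bounds through a weighted fake example from Foster et al. (2018), and inverse-gap sampling from Abe and Long (1999) and Foster and Rakhlin (2020).

**General function approximation and perturbed leaders.** The eluder dimension is due to Russo and Van Roy (2013), and its localization to Bakhtiari et al. (2026). Wang et al. (2020) use it to compress data into a small core set. Following the perturbed leader (Kalai and Vempala, 2005) is oracle-efficient when a separating set is given in advance (Syrgkanis et al., 2016; Block and Shetty, 2025), or when contexts are stochastic or smoothed (Block et al., 2022; Buzaglo and Hazan, 2026; Voitovych et al., 2026). Our stability estimate is in the spirit of Block et al. (2022), but we discover the separating set online. Our lower bound builds on apple tasting (Helmbold et al., 2000).

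## 3 Preliminaries

The action set $\mathcal A$ has $K$ elements. In round $t\in[T]$, an adversary who may use the whole past picks a context $x_t\in\mathcal X$. The learner plays $z_t=(x_t,a_t,b_t)$ and observes $o_t\sim\mathrm{Ber}(P_{r^*}(z_t))$, where, for $z=(x,a,b)$,
$$\Delta_r(z)=r(x,a)-r(x,b),\qquad P_r(z)=\sigma(\Delta_r(z)),\qquad \bar z=(x,b,a).$$
We abbreviate $\Delta^*=\Delta_{r^*}$ and $P^*=P_{r^*}$, and set $\kappa=\sup_z1/\sigma'(\Delta^*(z))$. With $a_t^*\in\arg\max_ar^*(x_t,a)$, the regret is
$$\mathrm{Regret}(T)=\sum_{t=1}^TR_t,\qquad R_t=2r^*(x_t,a_t^*)-r^*(x_t,a_t)-r^*(x_t,b_t).$$

**Assumption 1.** We have $r^*\in\mathcal R$, where $\mathcal R$ is a class of functions $\mathcal X\times\mathcal A\to[-B,B]$ and $B\ge1$.

Let $\psi(v)=\log(1+e^v)$, so that the log loss of gap $v$ on outcome $o$ is $\psi(v)-ov$.

**Definition 1 (Oracle).** The input is a finite list $(z_i,w_i,y_i)$ with $w_i\ge0$ and $y_i\in\mathbb R$, whose contexts have already been observed. The output is an $r\in\mathcal R$ that minimizes
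$$\sum_i\big[w_i\psi(\Delta_r(z_i))-y_i\Delta_r(z_i)\big]$$
up to additive error $1/T$. It is a deterministic measurable function of the input.

This is weighted logistic regression with real labels. The objective is convex in $r$, but the class need not be convex.

**Example 1 (Linear rewards).** Let $r_\theta(x,a)=\langle\theta,\mu(x,a)\rangle$, where $\|\mu(x,a)\|_2\le1$ and $\theta$ ranges over the ball of radius $B$ in $\mathbb R^p$. Each oracle call is then a convex program solvable in polynomial time.

## 4 Methodology

OE-CDB combines confidence bounds, which handle small gaps, with a forecaster, which handles large ones. The parameters $\beta,\nu,\rho,n_0$ are fixed in Section 5.

**Confidence bounds from fake wins.** Let $L_t(r)=\sum_{i<t}[\psi(\Delta_r(z_i))-o_i\Delta_r(z_i)]$, and let $\hat r_t$ be the oracle's minimizer of $L_t$. Put $\Gamma=\{2^i\beta:2\le i\le\lceil\log_2(8T)\rceil\}$. For a triple $z$ and $\gamma\in\Gamma$, let $r_\gamma$ be the oracle's minimizer of $L_t(r)-\gamma\log P_r(z)$. This is the fit after adding $\gamma$ fake wins at $z$. Define
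$$U_t(z)=\min\Big\{1,\ \min_{\gamma\in\Gamma}P_{r_\gamma}(z)\exp\Big(\frac{\beta+L_t(\hat r_t)-L_t(r_\gamma)}{\gamma}\Big)\Big\},\qquad W_t(z)=U_t(z)+U_t(\bar z)-1.\tag{1}$$
Then $W_t(z)$ is the width of the confidence interval $[1-U_t(\bar z),U_t(z)]$ for $P^*(z)$.

For $\mathcal A'\subseteq\mathcal A$, the rule $\mathrm{Duel}(\mathcal A')$ plays a greedy action against its most optimistic challenger (compare Bengs et al., 2022):
$$a_t\in\arg\max_{a\in\mathcal A'}\hat r_t(x_t,a),\qquad b_t\in\arg\max_{b\in\mathcal A'}U_t(x_t,b,a_t).$$

**Forecaster.** Fix a rate $\nu\in(0,1]$. A forecaster runs for at most $T$ rounds. In each, it sees $x_t$ and outputs $f_t(x_t,\cdot)\in[-B,B]^{\mathcal A}$. It then receives an adaptively chosen triple $z_t$ with context $x_t$ and a coefficient $c_t$ with $|c_t|\le B/\nu$. It has *constant* $\Lambda\ge B^2$ if, with probability at least $1-\delta/8$,
$$\sum_tY_t\le\frac\Lambda\nu,\qquad Y_t:=c_t\big(\Delta^*(z_t)-\Delta_{f_t}(z_t)\big)-|c_t|-\nu c_t^2.\tag{2}$$
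Proposition 1 constructs such forecasters from the oracle.

**Tiers.** Let $a^\circ$ maximize $f_t(x_t,\cdot)$, and put $g(a)=f_t(x_t,a^\circ)-f_t(x_t,a)$. The top tier is $\mathcal A_0=\{a:g(a)<10\}$. For integers $10\le j\le2B$, let $\mathcal A_j=\{a:j\le g(a)<j+1\}$. Choose a *head* $b^j$ in each nonempty tier, with $b^0=a^\circ$.

- A triple $z=(x_t,a,b^j)$ or $z=(x_t,b^j,a)$ with $a\in\mathcal A_j\setminus\{b^j\}$ is *suspect* if $U_t(z)>\sigma(|\Delta_{f_t}(z)|+3)$.
- A nonempty tier $j\ge10$ is *live* if $U_t(x_t,b^j,a^\circ)\ge\sigma(-4)$. Its audit probability is $q_j=\nu/g(b^j)+\rho/g(b^j)^2$.

> **Algorithm 1: Oracle-Efficient Contextual Dueling Bandits (OE-CDB)**
>
> *Phase I.* In each round, play $\mathrm{Duel}(\mathcal A)$. Call the round *wide* if $W_t(z_t)>1/4$. After $n_0$ wide rounds, start the forecaster and move to Phase II.
>
> *Phase II.* In each round, obtain $f_t$, form the tiers, and take one of the following steps.
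> 1. **Repair.** If some triple is suspect, play it and set $c_t=(2o_t-1)B/4$.
> 2. **Audit.** Otherwise draw at most one live tier, choosing $j$ with probability $q_j$. If $j$ is drawn, play $(x_t,b^j,a^\circ)$. Set $c_t=1/(4q_j)$ if $o_t=1$, and $c_t=-1$ if $o_t=0$.
> 3. **Exploit.** If no triple is suspect and no tier is drawn, play $\mathrm{Duel}(\mathcal A_0)$ and set $c_t=0$.
>
> Send $(z_t,c_t)$ to the forecaster. In both phases, every observation is added to the loss $L_t$.

We will have $\nu\le1/B$ and $\rho\le1$. Hence $\sum_jq_j\le1/5+1/9<1$ and $|c_t|\le B/\nu$.

## 5 Main Results

### 5.1 Complexity Measures

**Covering number.** Let $N$ bound the size of a subset of $\mathcal R$ that contains, for each $r\in\mathcal R$, some $r'$ with $\|\Delta_r-\Delta_{r'}\|_\infty\le4/T$. The covering number of Zhang et al. (2026) is a valid choice (Appendix G). Set
$$\beta=2\log(8N/\delta)+10,\qquad \iota=\log(8BT/\delta),\qquad m=\min\{K,B\}.$$

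**Eluder dimensions.** For a class $\Psi$ of nonnegative functions, let $\dim(\Psi,\omega)$ be the largest $n\le T$ for which there are $z_1,\dots,z_n$ and $\varphi_1,\dots,\varphi_n\in\Psi$ with
$$\sum_{i<t}\varphi_t(z_i)\le\omega<\varphi_t(z_t)\quad\text{for all }t\in[n].$$
Let $d\ge1$ be a known upper bound on the ordinary eluder dimension of the gaps,
$$\sup_{\omega\ge1/T}\dim\big(\{(\Delta_r-\Delta_{r'})^2:r,r'\in\mathcal R\},\omega\big).$$
This quantity does not involve the link, and $d=T$ is always allowed.

For comparison with Zhang et al. (2026), let $\bar\phi_r(z)=\mathrm{KL}(\mathrm{Ber}(P^*(z))\,\|\,\mathrm{Ber}(P_r(z)))$. Their localized dimension, capped at $T$, is
$$d_{\rm loc}^{\epsilon,\eta}=\sup_{\omega\in[\epsilon,\eta]}\dim(\{\bar\phi_r:r\in\mathcal R\},\omega),$$
read as $0$ if $\eta<\epsilon$. The algorithm does not need to know it.

### 5.2 Regret Bound of OE-CDB

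**Proposition 1.** Let $T\ge16$ and $\bar d=3d\lceil\log_2(256B^2)\rceil$. The following forecasters exist.

| Class | Constant $\Lambda$ | Oracle calls per round |
|---|---|---|
| Arbitrary | $12B^2\bar d^{\,2}$ | $O(B^2\log(KT/\delta))$ |
| Convex | $10B^2\bar d$ | $O(B^2\bar dT/\nu)$ |
| Linear (Example 1) | $B^2$ | none |

The rest of Algorithm 1 uses $O(K\log T)$ calls per round. Given $\Lambda$, set
$$Q=\iota^4\big(\sqrt{d\beta T}+Bd\beta+\sqrt{m\Lambda T}+B\Lambda\big),\qquad n_0=\lceil Q/B\rceil,$$
$$\nu=\min\big\{1/B,\sqrt{\Lambda/(mT)}\big\},\qquad \rho=\min\big\{1,\sqrt{d\beta/T}\big\}.$$

**Theorem 1.** Under Assumption 1, with probability at least $1-\delta$, Algorithm 1 satisfies both of the following bounds.

(a) In terms of the ordinary eluder dimension,
$$\mathrm{Regret}(T)\le C\Big(\sqrt{d\beta T}+\min\{\kappa Bd\beta,\ Q\}\Big).$$
For an arbitrary class, $Q=\tilde O(\sqrt{d\beta T}+Bd\beta+Bd\sqrt{mT}+B^3d^2)$. For a convex class, the last two terms become $B\sqrt{mdT}+B^3d$.

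(b) Simultaneously for all $0<\omega\le\eta\le1/128$,
$$\mathrm{Regret}(T)\le C\Big(\sqrt{\big(1+\beta d_{\rm loc}^{1/T,\eta}\big)T}+\frac{(B^2+\log T)\,\beta}{\omega}\,d_{\rm loc}^{\omega,\omega}+B\Big).$$

Part (b) recovers the main theorem of Zhang et al. (2026) up to logarithms, and saves a factor $\sqrt B$ in its leading term (Appendix G). Part (a) shows that the exponential term can be traded for a polynomial one.

In Example 1, both $\log N$ and $d$ are $O(p\log(2BT))$, by the volume bound and by Russo and Van Roy (2013, Proposition 6). This gives the following.

**Corollary 1.** For linear rewards, OE-CDB runs in polynomial time, and with probability at least $1-\delta$,
$$\mathrm{Regret}(T)=\tilde O\Big(p\sqrt T+\min\big\{\kappa Bp^2,\ \ Bp^2+B\sqrt{mT}+B^3\big\}\Big).$$

### 5.3 Lower Bounds

The polynomial branch grows with $T$, and this cannot be avoided. Call an algorithm *oracle-based* if, apart from numerical parameters, it learns about $\mathcal R$ only by calling the oracle and evaluating its outputs at observed contexts.

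**Theorem 2.** Let $k,n\ge1$ and $T\ge\max\{kn,2\}$ be integers, let $B\ge16k\log T$, and let $K=k+1$.

(i) For a linear class of dimension $O(k^2\log T)$, every algorithm has worst-case expected regret at least $cB\sqrt{kT}$.

(ii) For $k=1$ and a convex class with $d=\tilde O(n)$, every algorithm has worst-case expected regret at least $cB\sqrt{nT}$.

(iii) For $k=1$, every oracle-based algorithm has expected regret at least $cB\sqrt{nT}$ on some instance with $d=\tilde O(n)$, $|\mathcal R|\le2T$ and an exact oracle.

Part (i) rules out a bound $\tilde O(p\sqrt T)+\mathrm{poly}(p,B)$ and accounts for the factor $\sqrt m$. Part (iii) shows that, for oracle-based algorithms, $\log N$ cannot replace $d$ in the cost of saturation.

## 6 Proof Overview

**Intuition.** If a comparison is uncertain and its true gap is bounded, playing it makes progress in the usual eluder sense. This happens only $O(d\beta)$ times. If the true gap is large, the confidence interval may stay wide for a very long time. In that case, however, the outcome is an almost noiseless sign, and signs can drive a perceptron-like learner. OE-CDB uses both kinds of progress.

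**Key Technique I: Auditing a Ranked Forecast.** A suspect pair either has a bounded true gap or exposes a forecasting error, so repairs are rare. When no pair is suspect, every action is within a constant of its head. It then suffices to audit $O(m)$ heads. If the best action lies outside the top tier, its head beats $a^\circ$ with constant probability. The importance-weighted update then contributes, in expectation, a constant fraction of the missed reward to (2). The update $c_t=-1$ pays for audits that cost more than forecast.

**Key Technique II: Perturbing a Discovered Core Set.** The forecaster averages leaders perturbed by Gaussian noise on a list $S$ of past triples. Whenever an update moves a leader more at the current triple than on all of $S$, that triple joins $S$. The eluder dimension bounds the length of $S$. In the other rounds, Gaussian smoothing controls the movement without any convexity of $\mathcal R$.

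## 7 Conclusion

Approximate offline logistic regression is enough for dueling bandits with adversarial contexts. It yields a saturation-insensitive leading term, together with a regret bound that is polynomial in the reward scale.

**Limitations.** For nonconvex classes with bounded $K$, a factor $\sqrt d$ separates our upper and lower bounds on the cost of saturation. We do not know whether the additive terms are optimal. The universal constants are large, and the algorithm enumerates the actions. Finally, the oracle problem can itself be hard for nonconvex classes.

## Appendix A. Additional Notations

Define the squared Hellinger distance and its running sum by
$$h_r=\big(\sqrt{P_r}-\sqrt{P^*}\big)^2+\big(\sqrt{1-P_r}-\sqrt{1-P^*}\big)^2,\qquad H_t(r)=\sum_{i<t}h_r(z_i).$$
At any triple, with $u=\Delta_r-\Delta^*$,
$$|P_r-P^*|\le|u|/4,\qquad 2(P_r-P^*)^2\le\bar\phi_r\le u^2/8,\tag{3}$$
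$$\min\{u^2,1\}\le400e^kh_r\quad\text{if }|\Delta^*|\le k,\tag{4}$$
$$\bar\phi_r\le(2+2B)h_r.\tag{5}$$
Here (3) follows from $\sigma'=\psi''\le1/4$ and Pinsker's inequality.

For (4), assume by symmetry that $\Delta^*\le0$. The function $\sqrt\sigma$ is increasing. On $[-k-1,1]$, its derivative $\sqrt{\sigma(v)}\,\sigma(-v)/2$ is at least $e^{-k/2}/20$, which gives the claim.

For (5), use the inequality $\mathrm{KL}(P\|P')\le(2+\log V)\int(\sqrt{dP}-\sqrt{dP'})^2$, valid when $dP/dP'\le V$ (Yang and Barron, 1998, Lemma 4), with $V=e^{2B}$.

Finally, let $\mathcal T(k,w)=\{t\in[T]:|\Delta^*(z_t)|\le k,\ W_t(z_t)>w\}$.

## Appendix B. Proof of Main Results

Since $R_t\le4B$, we may assume that $T$ exceeds any fixed universal constant. We use five lemmas, proved in Appendix C.

**Lemma 1.** With probability at least $1-\delta/8$, the following event $\mathcal E$ holds: for all $t\le T$ and $r\in\mathcal R$,
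$$H_t(r)\le L_t(r)-L_t(r^*)+\beta-2.$$

**Lemma 2.** On $\mathcal E$, we have $U_t(z)\ge\max\{P^*(z),P_{\hat r_t}(z)\}$. Moreover, if $W_t(z)\ge1/T$, some $r\in\mathcal R$ satisfies
$$\epsilon:=|P_r(z)-P^*(z)|\ge W_t(z)/4,\qquad H_t(r)\le24\beta\epsilon/W_t(z).$$

**Lemma 3.** On $\mathcal E$, for $k\ge0$, $4/\sqrt T\le w\le1$ and $0<\omega\le\eta\le1/128$:

(i) $|\mathcal T(k,w)|\le Ce^kd\beta/w^2$;

(ii) $|\mathcal T(2,w)|\le C\beta\big(d_{\rm loc}^{1/T,\eta}/w^2+d_{\rm loc}^{\omega,\omega}/(w\omega)\big)$;

(iii) $|\mathcal T(2B,1/4)|\le CB\beta d_{\rm loc}^{\omega,\omega}/\omega$.

For any $w_0>0$,
$$\sum_{t:|\Delta^*(z_t)|\le k}W_t(z_t)\le Tw_0+\int_{\min\{w_0,1\}}^1|\mathcal T(k,w)|\,dw.$$
Take $w_0=4\sqrt{d\beta/T}$ with (i), and $w_0=4\big((1+\beta d_{\rm loc}^{1/T,\eta})/T\big)^{1/2}$ with (ii). This yields
$$\sum_{t:|\Delta^*(z_t)|\le26}W_t(z_t)\le C\sqrt{d\beta T},\tag{6}$$
$$\sum_{t:|\Delta^*(z_t)|\le2}W_t(z_t)\le C\sqrt{\big(1+\beta d_{\rm loc}^{1/T,\eta}\big)T}+\frac{C\beta\log T}{\omega}\,d_{\rm loc}^{\omega,\omega}.\tag{7}$$

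**Lemma 4.** On $\mathcal E$, suppose that round $t$ plays $\mathrm{Duel}(\mathcal A')$. Let $R_t'=2\max_{a\in\mathcal A'}r^*(x_t,a)-r^*(x_t,a_t)-r^*(x_t,b_t)$. Then
$$W_t(z_t)\ge\sigma\big(\max\{R_t'/3,\ |\Delta^*(z_t)|\}\big)-1/2.$$
In particular, $R_t'\le105\,W_t(z_t)$ whenever $R_t'\le52$.

**Lemma 5.** On $\mathcal E$, outside an event of probability at most $6\delta/8$, the total regret of Phase II is at most $CQ$.

**Proof of Theorem 1.** Work on the events of Lemmas 1 and 5. Let $n_{\rm w}$ be the number of wide rounds in Phase I, and let $I$ be the set of its other rounds.

For $t\in I$, Lemma 4 gives $|\Delta^*(z_t)|\le\log3$ and $R_t\le3\log3$, so $R_t\le105\,W_t(z_t)$. Each wide round costs at most $4B$. Phase II starts only if $n_{\rm w}=n_0\ge Q/B$, so its regret is at most $CBn_{\rm w}$ in every case. Therefore
$$\mathrm{Regret}(T)\le105\sum_{t\in I}W_t(z_t)+CBn_{\rm w}.$$

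*Part (a).* Bound the sum by (6). By construction, $n_{\rm w}\le n_0\le2Q/B$. Lemma 3(i) with $k=\|\Delta^*\|_\infty$ also gives $n_{\rm w}\le C\kappa d\beta$, because $e^k\le\kappa$.

*Part (b).* Bound the sum by (7), and bound $n_{\rm w}$ by Lemma 3(iii). ∎

## Appendix C. Proof of Lemmas in Appendix B

### C.1 Proof of Lemma 1

Fix $r$. Given $z_t$, the square root of the likelihood ratio of $r$ to $r^*$ has mean $1-h_r(z_t)/2\le e^{-h_r(z_t)/2}$. Hence $\exp\big(\tfrac12[H_t(r)-L_t(r)+L_t(r^*)]\big)$ is a nonnegative supermartingale.

Apply Ville's inequality and a union bound over the cover. With probability at least $1-\delta/8$, every $r$ in the cover satisfies $H_t(r)\le L_t(r)-L_t(r^*)+2\log(8N/\delta)$ for all $t$. Both the log loss and $h_r$ are 1-Lipschitz in $\Delta_r$. Passing to an arbitrary $r$ therefore changes each of $H_t$ and $L_t$ by at most $4$. ∎

### C.2 Proof of Lemma 2

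We drop the index $t$. On $\mathcal E$, both $r=r^*$ and $r=\hat r$ satisfy $L(r)\le L(\hat r)+\beta-1$. For either one, the oracle guarantee gives
$$L(r_\gamma)-\gamma\log P_{r_\gamma}(z)\le L(\hat r)+\beta-\gamma\log P_r(z).$$
Rearranging shows that $P_r(z)\le U(z)$.

The width is thus a sum of two nonnegative terms:
$$W(z)=[U(z)-P^*(z)]+[U(\bar z)-P^*(\bar z)].\tag{8}$$
The second claim is symmetric in $z$ and $\bar z$, so assume that $w:=U(z)-P^*(z)\ge W(z)/2\ge1/(2T)$. Write $U=U(z)$. Since $1\le U/w\le2T$, some $\gamma\in\Gamma$ lies in $[4\beta U/w,\,8\beta U/w]$.

On $\mathcal E$, we have $L(\hat r)-L(r_\gamma)\le L(r^*)+1-L(r_\gamma)\le\beta-H(r_\gamma)$. So (1) gives
$$\log U\le\log P_{r_\gamma}(z)+\big(2\beta-H(r_\gamma)\big)/\gamma.$$
First, this implies $P_{r_\gamma}(z)\ge U(1-2\beta/\gamma)\ge U-w/2$. Hence $\epsilon:=P_{r_\gamma}(z)-P^*(z)\ge w/2\ge W(z)/4$. Second, it implies
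$$H(r_\gamma)\le2\beta+\gamma\log\frac{P_{r_\gamma}(z)}U\le2\beta+\frac{\gamma\epsilon}U\le\frac{12\beta\epsilon}w\le\frac{24\beta\epsilon}{W(z)}.\qquad∎$$

### C.3 Proof of Lemma 3

For $t\in\mathcal T(k,w)$, let $(r_t,\epsilon_t)$ be given by Lemma 2 at $z_t$. Group these rounds according to $\epsilon_t\in(\epsilon,2\epsilon]$, where $\epsilon=2^iw/4<1$ and $i\ge0$. Note that $\epsilon^2\ge1/T$. By (4), for each $t$ in a group,
$$\sum_{s<t\text{ in the group}}\min\{(\Delta_{r_t}-\Delta^*)^2(z_s),1\}\le Ce^k\beta\epsilon/w.\tag{9}$$

(i) By (3), $(\Delta_{r_t}-\Delta^*)^2(z_t)>\epsilon^2$. Lemma 6 (Appendix F), at scale $\epsilon^2$ and with $\tau=1$, bounds the size of the group by $Ce^kd\beta/(w\epsilon)$. Summing over $\epsilon$ proves the claim.

(ii) By (3), $\bar\phi_{r_t}(z_t)>\epsilon^2$, and (9) also holds for $\min\{\bar\phi_{r_t},1\}$. If $\epsilon^2\le\eta$, Lemma 6 at scale $\epsilon^2$ bounds the group by $C\beta d_{\rm loc}^{1/T,\eta}/(w\epsilon)$. Otherwise $\epsilon^2>\omega$, and Lemma 6 at scale $\omega$ bounds it by $C\beta\epsilon\, d_{\rm loc}^{\omega,\omega}/(w\omega)$. Sum the two geometric series.

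(iii) Here $\epsilon_t>1/16$ and $H_t(r_t)\le96\beta$. By (3) and (5), $\bar\phi_{r_t}(z_t)>1/128\ge\omega$ and $\sum_{s<t}\bar\phi_{r_t}(z_s)\le CB\beta$. Apply Lemma 6 at scale $\omega$. ∎

### C.4 Proof of Lemma 4

Let $v=r^*(x_t,b_t)-r^*(x_t,a_t)$ and $y=\max_{a\in\mathcal A'}r^*(x_t,a)-r^*(x_t,a_t)\ge0$. The interval $[1-U_t(z_t),U_t(\bar z_t)]$ has length $W_t(z_t)$ and contains $\sigma(v)$.

Its left end is at most $1/2$, since $U_t(z_t)\ge P_{\hat r_t}(z_t)\ge1/2$. Its right end is at least $\sigma(y)\ge1/2$, by the choice of $b_t$ and Lemma 2. Hence $W_t(z_t)\ge\sigma(\max\{y,|v|\})-1/2$. Also $R_t'=2y-v\le3\max\{y,|v|\}$, which proves the first claim. The second follows from concavity of $\sigma$ on $[0,52/3]$. ∎

### C.5 Proof of Lemma 5

All sums run over rounds of Phase II. We use (2) and five concentration bounds, each of which fails with probability at most $\delta/8$.

**Step 1: repair rounds.** Let $n_{\rm r}$ be their number, and put $D_t=(2o_t-1)(\Delta^*-\Delta_{f_t})(z_t)$. Since $\nu\le1/B$, we have $Y_t\ge\frac B4(D_t-\frac54)$. Given $z_t$ and the past, $D_t\in[-4B,4B]$ has mean
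$$\bar D_t=\tanh(\Delta^*(z_t)/2)\,(\Delta^*-\Delta_{f_t})(z_t).$$
Recall that $|\Delta_{f_t}(z_t)|<10$. There are two cases.

- If $|\Delta^*(z_t)|\ge|\Delta_{f_t}(z_t)|+2$, then $\bar D_t\ge2\tanh1>3/2$.
- Otherwise $\bar D_t\ge-10$ and $|\Delta^*(z_t)|<12$. As $z_t$ is suspect, (8) gives $W_t(z_t)>\sigma(13)-\sigma(12)$. By Lemma 3(i), this case occurs at most $Cd\beta$ times.

Hoeffding's lemma with parameter $1/(64B^2)$, combined with Ville's inequality, gives $\sum_{\rm repair}(\bar D_t-D_t)\le n_{\rm r}/8+64B^2\iota$. Therefore
$$Bn_{\rm r}/32\le\sum_{\rm repair}Y_t+C(Bd\beta+B^3\iota).\tag{10}$$

**Step 2: audit rounds.** If round $t$ audits tier $j$, write $v_t=\Delta^*(z_t)$, $g_t=g(b^j)\ge10$ and $q_t=q_j$. Then $\Delta_{f_t}(z_t)=-g_t$. Define
$$X_t=\frac{o_t(v_t+g_t/2)_+}{4q_t},\qquad Z_t=\frac{o_t(v_t+g_t/2)_-}{q_t},\qquad V_t=2g_t+(1-o_t)(v_t)_+,$$
and set all three to zero in other rounds. We claim that
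$$(v_t)_-+X_t\le Y_t+V_t+2Z_t.\tag{11}$$
If $o_t=0$, this follows from $Y_t=-v_t-g_t-1-\nu\ge-v_t-2g_t$. If $o_t=1$, then $\nu c_t\le g_t/4$, so
$$Y_t=c_t(v_t+g_t-1-\nu c_t)\ge c_t(v_t+g_t/2)=X_t-Z_t/4.$$
In this case also $(v_t)_-\le g_t/2+Z_t$, and (11) follows.

Exploit rounds have $Y_t=0$. Adding (10) and (11), and using (2), gives
$$\frac{Bn_{\rm r}}{32}+\sum_{\rm audit}(v_t)_-+\sum X_t\le\frac\Lambda\nu+\sum V_t+2\sum Z_t+C(Bd\beta+B^3\iota).\tag{12}$$

**Step 3: bounding $\sum V_t$.** Let $\mathbb E_t$ condition on everything before the audit draw of round $t$. There are at most $2m$ live tiers, and $v\sigma(-v)\le1$ for all $v$. Hence
$$\mathbb E_tV_t\le3\sum_jq_j\,g(b^j)\le6m\nu+3\rho\log(2B).$$
Since $0\le V_t\le6B$, Lemma 7 (Appendix F) yields
$$\sum V_t\le C(m\nu T+\rho T\iota+B\iota).\tag{13}$$

**Step 4: bounding $\sum Z_t$.** If $Z_t>0$, then $o_t=1$ and $v_t<-g_t/2\le-5$. In that case $Z_t\le|v_t|g_t^2/\rho\le4|v_t|^3/\rho$.

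Let $k_0=\lceil\iota\rceil$. By a union bound, with probability at least $1-\delta/8$ no audit has both $o_t=1$ and $v_t<-k_0$. Let $I_t$ indicate an audit with $-k_0\le v_t\le-5$. The audited tier is live, so (8) gives $W_t(z_t)\ge\sigma(-4)-\sigma(-5)>1/100$ in such a round. Grouping by $k=\lceil|v_t|\rceil$ and applying Lemma 3(i),
$$\sum I_t\sigma(v_t)\le\sum_{k\le k_0}e^{1-k}|\mathcal T(k,1/100)|\le C\iota d\beta.$$
Lemma 7, now conditioning also on $z_t$, gives $\sum I_to_t\le C\iota d\beta$. Hence
$$\sum Z_t\le C\iota^4d\beta/\rho.\tag{14}$$

Our parameters satisfy
$$\Lambda/\nu+m\nu T\le2\sqrt{m\Lambda T}+B\Lambda,\qquad \rho T+d\beta/\rho\le2\sqrt{d\beta T}+d\beta,\qquad B^3\le B\Lambda.$$
By (12)–(14), each of the nonnegative quantities $Bn_{\rm r}$, $\sum_{\rm audit}(v_t)_-$, $\sum X_t$ and $\sum V_t$ is therefore at most $CQ$.

**Step 5: missed reward.** Consider a round with no suspect triple. By Lemma 2, the true reward of each action is within $13$ of that of its head in the top tier, and within $4$ in the other tiers.

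Let $M_t=r^*(x_t,a_t^*)-r^*(x_t,a^\circ)$ if $a_t^*\notin\mathcal A_0$. Let $M_t=0$ otherwise, and also in repair rounds. Suppose that $a_t^*\in\mathcal A_j$ with $j\ge10$. Then $v=\Delta^*(x_t,b^j,a^\circ)\ge M_t-4\ge-4$, so tier $j$ is live. Consequently
$$\mathbb E_tX_t\ge q_j\,\sigma(v)\,\frac{v+5}{4q_j}\ge\frac{\sigma(-4)}4M_t.$$
Since $0\le X_t\le2B^2/\nu\le2\Lambda/\nu$, Lemma 7 gives $\sum M_t\le C\sum X_t+C\iota\Lambda/\nu\le CQ$.

**Step 6: summing.** The three kinds of rounds contribute as follows.

- A repair round costs at most $4B$.
- An audit round costs at most $2M_t+26+(v_t)_-\le2M_t+2V_t+(v_t)_-$.
- An exploit round costs at most $2M_t+R_t'$. Here $R_t'\le52$ and $|\Delta^*(z_t)|\le26$, so Lemma 4 and (6) give $\sum R_t'\le C\sqrt{d\beta T}$.

By Steps 4 and 5, the total is at most $CQ$. ∎

## Appendix D. Forecasters: Proof of Proposition 1

Let $G_t(r)=\sum_{i<t}c_i\Delta_r(z_i)$, where the sum runs over the forecaster's earlier rounds. For a list $S$ of triples, let $\|D\|_S^2=\sum_{z\in S}D(z)^2$. Call a pair $(r,r^+)\in\mathcal R^2$ *unstable at $z$* if $D=\Delta_{r^+}-\Delta_r$ satisfies
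$$|D(z)|>\max\{1/4,\|D\|_S\}.$$

The first two forecasters start with $S$ empty. They append $z_t$ only after finding a pair that is unstable at $z_t$. This ensures $|S|\le\bar d$. To see why, group the appended triples according to $D(z)^2\in(\omega,2\omega]$, with $\omega=2^i/16$ and $i\ge0$. There are at most $\lceil\log_2(256B^2)\rceil$ groups. Within a group, $D^2$ sums to less than $2\omega$ over the earlier triples, so Lemma 6 bounds the group by $3d$.

### D.1 Arbitrary Classes

Let $\lambda=3B\bar d/\nu$ and $n=\lceil32B^2\log(24KT/\delta)\rceil$. For $\xi\in\mathbb R^S$, define
$$F(r,\xi)=G_t(r)+\lambda\sum_{z\in S}\xi_z\Delta_r(z),\qquad F^\star(\xi)=\sup_{r\in\mathcal R}F(r,\xi).$$
Let $r_\xi$ be the oracle's maximizer of $F(\cdot,\xi)$, and let $r_\xi^+$ be its maximizer of $F(r,\xi)+c_t\Delta_r(z_t)$. Both are oracle calls with all $w_i=0$. Below, $\xi$ is standard Gaussian.

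*The forecaster.* Output the average $f_t$ of $r_\xi$ over $n$ fresh draws of $\xi$. After receiving $(z_t,c_t)$, make $n$ further fresh draws. Append $z_t$ to $S$ if one of the resulting pairs $(r_\xi,r_\xi^+)$ is unstable at $z_t$.

*Sampling error.* Let $\bar f_t=\mathbb E_\xi r_\xi$. With probability at least $1-\delta/8$, the following hold in every round.

1. $|f_t-\bar f_t|(x_t,a)\le1/4$ for all $a$. By Hoeffding's inequality, this fails in a given round with probability at most $2Ke^{-n/(32B^2)}$.
2. If $z_t$ is not appended, then $(r_\xi,r_\xi^+)$ is unstable with probability at most $1/(16B)$ over $\xi$. This fails in a given round with probability at most $e^{-n/(16B)}$.

*The potential.* Consider $\mathbb E_\xi F^\star(\xi)$, a deterministic function of $(G_t,S)$. It starts at $0$ and is always at least $G_t(r^*)$. Put $D_\xi=\Delta_{r_\xi^+}-\Delta_{r_\xi}$. Replacing $G_t$ by $G_{t+1}$ increases the potential by at most
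$$c_t\Delta_{\bar f_t}(z_t)+\frac1T+\mathbb E_\xi\big[F(r_\xi^+,\xi)-F^\star(\xi)+c_tD_\xi(z_t)\big].\tag{15}$$

If $z_t$ is appended, the expectation in (15) is at most $4B|c_t|\le4B^2/\nu$. The new Gaussian coordinate adds at most a further $2B\lambda$ to the potential.

If $z_t$ is not appended, property 2 gives $\mathbb E|D_\xi(z_t)|\le1/2+\mathbb E\|D_\xi\|_S$. To control the last term, let $\xi'$ be an independent copy of $\xi$, and put $s=\sqrt{\pi/2}\,|c_t|/\lambda$. Bound $F^\star(\xi+s\xi')$ below by the larger of the values at $r_\xi$ and $r_\xi^+$. Use the identity $2\max\{a,b\}=a+b+|a-b|$, and the fact that $\mathbb E|a+Z|\ge\mathbb E|Z|$ for symmetric $Z$. This gives
$$2\,\mathbb E_{\xi'}F^\star(\xi+s\xi')\ge F(r_\xi,\xi)+F(r_\xi^+,\xi)+|c_t|\,\|D_\xi\|_S.$$
Now $F(r_\xi,\xi)\ge F^\star(\xi)-1/T$, and $\xi+s\xi'$ has the law of $\sqrt{1+s^2}\,\xi$. Hence
$$\mathbb E\big[F(r_\xi^+,\xi)-F^\star(\xi)+|c_t|\|D_\xi\|_S\big]\le\frac1T+2\,\mathbb E\big[F^\star(\sqrt{1+s^2}\,\xi)-F^\star(\xi)\big].$$
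Since $|\Delta_r|\le2B$ and $\sqrt{1+s^2}-1\le s^2/2$, the last term is at most
$$2B\lambda s^2\,\mathbb E\|\xi\|_1=\sqrt{2\pi}\,B|S|c_t^2/\lambda\le\nu c_t^2.$$
So in this case (15) is at most $c_t\Delta_{\bar f_t}(z_t)+|c_t|/2+\nu c_t^2+2/T$.

Finally, property 1 gives $|\Delta_{\bar f_t}(z_t)-\Delta_{f_t}(z_t)|\le1/2$. Summing over rounds,
$$\sum_tY_t\le2+\bar d\,(4B^2/\nu+2B\lambda)\le12B^2\bar d^{\,2}/\nu.\qquad∎$$

### D.2 Convex Classes

Let $F(r)=G_t(r)-\|\Delta_r\|_S^2/(2\nu)$. Let $f_t$ and $r^+$ maximize $F(r)$ and $F(r)+c_t\Delta_r(z_t)$, respectively, within $2/T$. Append $z_t$ if $(f_t,r^+)$ is unstable at $z_t$.

These maximizers can be computed by the Frank–Wolfe method (Jaggi, 2013), whose linear steps are oracle calls. A step of size $\alpha$ takes the optimality gap from $\varepsilon$ to at most $(1-\alpha)\varepsilon+\alpha/T+8\alpha^2B^2\bar d/\nu$. With the usual step sizes, $O(B^2\bar dT/\nu)$ steps suffice.

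Put $D=\Delta_{r^+}-\Delta_{f_t}$. Evaluating $F$ at $(f_t+r^+)/2\in\mathcal R$ gives
$$F(r^+)\le\sup F+2/T-\|D\|_S^2/(4\nu).$$
So updating $G_t$ raises the potential $\sup F$ by at most
$$c_t\Delta_{f_t}(z_t)+c_tD(z_t)-\|D\|_S^2/(4\nu)+4/T.$$
If the pair is stable, the two middle terms total at most $|c_t|/4+\nu c_t^2$. Otherwise they total at most $4B^2/\nu$. Appending a triple can only lower the potential.

The potential starts at $0$ and ends at no less than $\sum_tc_t\Delta^*(z_t)-2B^2\bar d/\nu$. Hence $\sum_tY_t\le4+6B^2\bar d/\nu\le10B^2\bar d/\nu$. ∎

### D.3 Linear Rewards

Run projected gradient ascent on the ball, starting at $0$, with step size $\nu/2$ and gradients $c_t(\mu(x_t,a_t)-\mu(x_t,b_t))$. Output $f_t=r_{\theta_t}$. The gradients have norm at most $2|c_t|$. Telescoping $\|\theta_t-\theta^*\|_2^2$ therefore gives
$$\sum_tc_t(\Delta^*-\Delta_{f_t})(z_t)\le B^2/\nu+\nu\sum_tc_t^2.\qquad∎$$

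## Appendix E. Proof of Theorem 2

**Construction.** Let $M=\lfloor\sqrt{T/(kn)}\rfloor$ and $J=kM\le T$. Call the elements of $\mathcal J=[M]\times[k]$ *cells*. Random sign vectors and Hoeffding's inequality provide unit vectors $(u_j)_{j\in\mathcal J}$ in dimension $O(k^2\log T)$ with $|\langle u_i,u_j\rangle|\le1/(16k)$ for $i\ne j$. Put $u_0=0$.

The contexts are the pairs $(s,l)\in[n]\times[M]$, and the actions are $0,\dots,k$. For $\mathbf i\in(\mathcal J\cup\{0\})^n$, let $r_{\mathbf i}((s,l),0)=0$ and
$$r_{\mathbf i}((s,l),a)=\frac B2\Big(\langle u_{i_s},u_{(l,a)}\rangle-\frac14-\frac a{4k}\Big),\qquad a\in[k].$$
These functions are bounded by $B$. They are linear with one block of coordinates for each $s$: the feature is $(u_{(l,a)},-\frac14-\frac a{4k})/\sqrt2$ in block $s$, and the parameter in that block is $B(u_{i_s},1)/\sqrt2$. For $n=1$ they belong to the class of Example 1. For $k=1$, their convex hull has $d=\tilde O(n)$, by the eluder bound for linear classes.

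Stage $s\in[n]$ presents each context $(s,l)$ exactly $J$ times. The stages take at most $T$ rounds in total. If $i_s\ne0$, call the cell $i_s$ *planted*. It has reward at least $B/4$, and every other cell of the stage has reward at most $-B/8$. Among the unplanted actions of a context, a smaller index has a reward larger by at least $B/(16k)\ge\log T$. It therefore wins with probability at least $T/(T+1)$.

**One stage.** Draw the $i_s$ independently, equal to $0$ with probability $1/2$ and otherwise uniform on $\mathcal J$. Condition on $i_1,\dots,i_{s-1}$ and on the history before stage $s$, which are independent of $i_s$.

Let $\mathbb P_\infty$ be the law of the stage when the smaller index always wins and equal actions give a fair coin. For any value of $i_s$, an event on which no planted cell is played has at least $(1+1/T)^{-T}\ge1/e$ times its $\mathbb P_\infty$-probability.

Let $E$ be the event that at least $J/4$ rounds of the stage use a nonzero action.

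- If $i_s=0$, the expected regret of the stage is at least $\mathbb P_\infty(E)\,BJ/(32e)$.
- On $E^c$, fewer than $J/2$ cells are played. A uniformly planted cell is thus missed with probability at least $\mathbb P_\infty(E^c)/(2e)$. Missing it costs at least $BJ/2$.

So each stage costs at least $BJ/(64e)$ in expectation. Since $nJ\ge\sqrt{knT}/2$, this proves (i) and (ii).

**Oracle-based algorithms.** For (iii), use the random class
$$\mathcal R_{\mathbf i}=\big\{r_{(i_1,\dots,i_{s-1},j,0,\dots,0)}:s\in[n],\ j\in\mathcal J\cup\{0\}\big\},$$
and say that the displayed function has level $s$. This class contains $r_{\mathbf i}$ and has at most $n(J+1)\le2T$ elements.

On the contexts of stages $1,\dots,s$, every function of higher level agrees with one of level $s$. If the latest context in its input comes from stage $s$, let the oracle return the first minimizer of level at most $s$. This is an exact oracle for $\mathcal R_{\mathbf i}$. Its replies up to the end of stage $s$ depend on $\mathbf i$ only through $i_1,\dots,i_{s-1}$. The one-stage argument therefore applies unchanged. ∎

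## Appendix F. Auxiliary Lemmas

The first lemma is the pigeonhole argument of Russo and Van Roy (2013), with a truncation.

**Lemma 6.** Let $0<\omega<\tau\le\infty$ and $n\le T$. Suppose that $\varphi_t\in\Psi$ satisfy $\varphi_t(z_t)>\omega$ and $\sum_{i<t}\min\{\varphi_t(z_i),\tau\}\le A$ for all $t\in[n]$. Then $n\le(A/\omega+1)\dim(\Psi,\omega)$.

*Proof.* Distribute the points in order among $\lfloor A/\omega\rfloor+1$ lists. When $z_t$ arrives, $\min\{\varphi_t,\tau\}$ sums to at most $\omega$ on some list. No term of that sum is truncated, because $\tau>\omega$. Append $z_t$ to that list. Every list then meets the definition of $\dim(\Psi,\omega)$. ∎

**Lemma 7.** Let $X_t\in[0,b]$ be adapted, with conditional means $\bar X_t$. Each of the following holds with probability at least $1-\delta'$:
$$\sum X_t\le2\sum\bar X_t+b\log(1/\delta'),\qquad \sum\bar X_t\le2\sum X_t+2b\log(1/\delta').$$

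*Proof.* On $[0,1]$, we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. So $\exp(\sum(X_t-2\bar X_t)/b)$ and $\exp(\sum(\bar X_t/2-X_t)/b)$ are supermartingales. Apply Markov's inequality. ∎

## Appendix G. Connections to Prior Work

**Covering numbers.** Zhang et al. (2026) cover the excess log losses $\phi_r(o,z)$ at radius $1/T$. We have
$$\Delta_r-\Delta_{r'}=(\phi_r-\phi_{r'})(0,\cdot)-(\phi_r-\phi_{r'})(1,\cdot).$$
One reward function from each ball of their cover therefore gives a cover in our sense.

**Comparison with the bound for SI-CDB.** Put $\tau_u=\min\{2B,u^2/8\}$ and $\theta_u=\sigma'(2B)u^2/2$. The bound of Zhang et al. (2026) is at least a constant multiple of
$$\inf_{u>0}\bigg\{\sqrt{\frac{BT\big(1+\beta d_{\rm loc}^{1/T,\tau_u}\big)}{\sigma'(4u)}}+\frac{B^2\beta}{\theta_u}\,d_{\rm loc}^{\theta_u,\theta_u}\bigg\}+B.$$
If $\theta_u\le1/128$, apply Theorem 1(b) with $\omega=\theta_u$ and $\eta=\min\{\tau_u,1/128\}$. The first term shrinks by a factor $\sqrt{B/\sigma'(4u)}$, and the second is unchanged up to $\log T$.

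If $\theta_u>1/128$, then $1/\sigma'(4u)\ge cB^2$ and $\tau_u\ge1/128$. Take $\omega=\eta=1/128$ and use also $\mathrm{Regret}(T)\le4BT$. With $d'=d_{\rm loc}^{\omega,\omega}$, we have $\min\{BT,B^2\beta d'\}\le\sqrt{B^3\beta d'T}$. So their first term already dominates our bound, up to logarithms.

**SI-CDB has an exponential burn-in.** Take one context, two actions with features $\pm1$, $\theta\in[-B,B]$ and $\theta^*=B$. SI-CDB plays the greedy action $a$ of the maximum likelihood estimate $r_1$. It pairs $a$ with the other action $b$ whenever some $r$ in its confidence set has $2\Delta_r(a,b)<\Delta_{r_1}(a,b)$.

This condition holds in round 1. As long as the better action has won every comparison, the estimate is $\theta=B$, whose gap is $2B$. The model $\theta=B/4$ has gap $B/2$ and loss at most $te^{-B/2}$. For $t\le e^{B/2}$, it therefore lies in the confidence set, whose radius exceeds $1$.

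The better action wins all of these comparisons with probability at least $1-e^{-3B/2}\ge3/4$. On that event, SI-CDB has regret at least $2B\min\{T,\lfloor e^{B/2}\rfloor\}$. On the same instance, Corollary 1 gives $\tilde O(B\sqrt T+B^3)$.
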